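\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{A short proof of the consistency of kernel-based covariate balancing weights in observational studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kernel-based covariate balancing (KCB) adjusts for confounding without a model for the propensity score. Son, Lila and Chan (2026) base their theory of dimension-reduced outcome-weighted learning on the theorem that KCB weights converge in mean square to the inverse propensity weights. Their argument uses convex duality and localized empirical process bounds. We give a short proof that needs only a variance calculation and linear algebra. A small linear correction of the true weights attains the exact minimum of the KCB imbalance, so the KCB weights cannot have a larger norm, and expanding one square finishes the proof. The original statement leaves the ridge penalty unspecified. We show that its conclusion holds if and only if this positive penalty tends to zero. We also derive the universal consistency of the learned treatment regime, under an additional mild continuity condition on the decision kernel.
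\end{abstract}

\section{Introduction}

Covariate balancing weights are weights on the subjects of one treatment arm, chosen so that the weighted arm resembles the whole sample. The KCB weights of \citet{wong} seek this resemblance for all functions in a reproducing kernel Hilbert space (RKHS). \citet{son} use them to learn an individualized treatment regime (ITR) from dimension-reduced covariates. Their Theorem~1, on which the rest of their theory depends, states that the KCB weights converge to the inverse propensity weights in empirical mean square. The purpose of this paper is to prove that theorem simply.

There are two common ways to analyze balancing weights. The \textit{dual} approach identifies the weights with the values of a fitted function and studies that function. \citet{hw} prove in this way that unconstrained minimax weights over a Donsker class are consistent, and \citet{wz} treat weights that balance a growing finite basis. Related consistency results are given by \citet{chen} and \citet{de} for criteria based on the maximum mean discrepancy, and by \citet{singh} and \citet{kong} under smoothness conditions on the true weights. \citet{son} follow \citet{chen} and \citet{hw}. They pass from the KCB criterion to a quadratic one, compute its Fenchel--Rockafellar dual, remove the constraint on the weights, and compare the dual solution with an auxiliary ridge regression by means of two localized empirical process bounds.

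The \textit{primal} approach compares the value of the criterion at its minimizer with its value at the true weights \citep{wong,kallus}. This is much shorter, and it bounds the imbalance by $O_p(n^{-1/2})$. However, as \citet[Section~1.1]{hmz} explain, it can do no better, because the true weights themselves have an imbalance of that order. At the usual choice of penalties, the comparison is then too crude to identify the limit of the weights.

We keep the primal approach and change the weights used for comparison. We calibrate the true weights so that they balance the leading kernel principal components exactly. Linear calibration is due to \citet{ds}, and calibration on principal components appears in \citet{cardot} and, for kernels, in \citet{hazlett}. Our observation is that the calibrated weights minimize the KCB imbalance \textit{exactly}. The KCB weights therefore have no larger norm, however small the ridge penalty is. The proof ends with the classical Radon--Riesz argument, by which weak convergence and such a norm bound give strong convergence.

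Section~\ref{sec:prelim} fixes notation and assumptions. Section~\ref{sec:method} describes the estimators and the calibrated weights, and Section~\ref{sec:theory} states the results. The convergence of the weights is proved in Section~S1 of the Supplementary Material below. Sections~S2--S4 prove the converse and the consequences for ITRs.

\section{Preliminaries}\label{sec:prelim}

We observe independent copies $(X_i,A_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, of covariates $X\in\cX\subset\R^p$, a treatment $A\in\{-1,+1\}$ and an outcome $Y\in\R$. Put $\pi(a,x)=\Pr(A=a\mid X=x)$ and $S_1=\{i:A_i=+1\}$. For $a,b\in\R^n$, write $\ip{a}{b}_n=n^{-1}\sum_i a_ib_i$ and $\|a\|_n^2=\ip{a}{a}_n$. In this notation a function on $\cX$ stands for its vector of values at $X_1,\dots,X_n$. Let $\cH$ be an RKHS on $\cX$ with kernel $K$, and let $K_i=K(\cdot,X_i)$. Inner products and norms of elements of $\cH$ carry no subscript.

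\begin{assumption}[Positivity]\label{as:pos}
$0<\pi(+1,x)<1$ for every $x\in\cX$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
The set $\cX$ is compact, $\pi(+1,\cdot)$ and $K$ are continuous, and $\cH$ is dense in $C(\cX)$.
\end{assumption}

Assumption~\ref{as:pos} is a standing assumption of \citet{son}, and Assumption~\ref{as:reg} is part of their conditions (A1)--(A5). We do not use the other parts: a density for $X$, the sign conditions on $K$, and the Donsker property. By compactness, $\delta\le\pi(+1,\cdot)\le1-\delta$ for some $\delta>0$, the constant $\kappa=\max_xK(x,x)$ is finite, and $\cH$ is separable.

\section{Method}\label{sec:method}

\subsection{Kernel-based covariate balancing}

We treat the arm $A=+1$; the other arm is symmetric. The feasible set and the true weights are
\[
\cW=\{w\in\R^n: w_i\ge1\text{ for }i\in S_1,\ w_i=0\text{ for }i\notin S_1\},\qquad
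w_i^*=\frac{\ind(A_i=+1)}{\pi(+1,X_i)}.
\]
Let $\xi(w)=n^{-1}\sum_{i\in[n]}(w_i-1)K_i$, so that $\ip{\xi(w)}{m}=\ip{w-1}{m}_n$ is the imbalance of $m\in\cH$. For deterministic penalties $\lambda_1,\lambda_2>0$, which may depend on $n$, the KCB weights are
\begin{equation}\label{eq:kcb}
\hat w=\arg\min_{w\in\cW}\big\{F(w)+\lambda_2\|w\|_n^2\big\},\qquad
F(w)=\sup_{m\in\cH:\,\|m\|_n=1}\big\{\ip{\xi(w)}{m}^2-\lambda_1\|m\|^2\big\}.
\end{equation}
This is the problem considered by \citet{son}. Since $F$ is finite and convex, the minimizer exists and is unique.

\subsection{Calibration of the true weights}\label{sec:calib}

The following construction is used only in the proof. Define finite-rank operators on $\cH$ by
\[
\hat Cm=\frac1n\sum_{i\in[n]}m(X_i)K_i,\qquad \hat Dm=\frac1n\sum_{i\in[n]}w_i^*m(X_i)K_i,
\]
and note that $\ip{m}{\hat Cm}=\|m\|_n^2$. Let $\eta=n^{-1/4}$, and let $\Pi$ be the orthogonal projection onto the span of the eigenfunctions of $\hat C$ whose eigenvalues exceed $\eta$. The calibrated weights are
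\begin{equation}\label{eq:calib}
\tilde w_i=w_i^*\{1-\gamma(X_i)\},\qquad\text{where }\gamma\in\Pi\cH\text{ solves }\Pi\hat D\gamma=\Pi\xi(w^*).
\end{equation}
We set $\gamma=0$ if this linear system has no unique solution. Since $\xi(\tilde w)=\xi(w^*)-\hat D\gamma$, the system says that $\Pi\xi(\tilde w)=0$.

\subsection{Estimation of optimal ITRs}\label{sec:itr}

We recall the rest of the procedure of \citet{son}, which plays no part in Theorem~\ref{thm:main}. Let $\hat\omega_i$ be the KCB weight of subject $i$ in that subject's own arm, and let $\omega_i=1/\pi(A_i,X_i)$. Let $\hat\beta$ be the least squares coefficient of $(\hat\omega_i-1)Y_i$ on $X_i$, and let $\beta=(\E[XX^\top])^{-1}\E[X\{1/\pi(A,X)-1\}Y]$. The true and estimated pseudo-outcomes are
\[
Z_i=\omega_iA_i(Y_i-X_i^\top\beta),\qquad \tilde Z_i=\hat\omega_iA_i(Y_i-X_i^\top\hat\beta).
\]
Then $\tau(x)=\E[Z\mid X=x]$ equals $\E[Y\mid X=x,A=+1]-\E[Y\mid X=x,A=-1]$. In the absence of unmeasured confounding, this is the conditional average treatment effect.

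Dimension reduction follows \citet{fl}. Let $L$ be a kernel on $\R^p$ with RKHS $\cG$. Let $\Sigma f=\E[f(X)L(\cdot,X)]$, with sample version $\hat\Sigma$, and put
\[
\hat\tau=(\hat\Sigma+\epsilon_nI)^{-1}\frac1n\sum_{i\in[n]}\tilde Z_iL(\cdot,X_i),\qquad
\tilde W_n=\frac1n\sum_{i\in[n]}\nabla\hat\tau(X_i)\nabla\hat\tau(X_i)^\top .
\]
Because $\hat\Sigma$ is self-adjoint, this is the matrix $\tilde W_n$ of \citet{son}. Its leading $u$ unit eigenvectors form $\hat B\in\R^{p\times u}$.

Finally, let $\cH_u$ be the RKHS of a kernel $K_u$ on $\R^u$. Augmented outcome-weighted learning \citep{zk} with the hinge loss returns $f_n(x)=h_n(\hat B^\top x)+b_n$, where $(h_n,b_n)$ minimizes
\[
Q(h,b)=\frac1n\sum_{i\in[n]}\Big[|\tilde Z_i|-\tilde Z_i\{h(\hat B^\top X_i)+b\}\Big]_++\lambda_n\|h\|_{\cH_u}^2
\]
over $\cH_u\times\R$. The risk of $f$ is $\mathcal R(f)=\E[Y\ind\{\sign f(X)\ne A\}/\pi(A,X)]$, with $\sign 0=1$. Its infimum over measurable $f$ is $\mathcal R^*$.

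\section{Theoretical guarantees}\label{sec:theory}

Our main result is Theorem~1 of \citet{son}, together with the exact range of $\lambda_2$ for which it holds.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:pos} and~\ref{as:reg} hold and that $\lambda_1\asymp n^{-1}$. Then the solution of \eqref{eq:kcb} satisfies
\begin{equation}\label{eq:main}
\frac1n\sum_{i\in S_1}\Big\{\hat w_i-\frac1{\pi(+1,X_i)}\Big\}^2=o_p(1)
\end{equation}
if and only if $\lambda_2\to0$.
\end{theorem}

The statement in \citet{son} puts no condition on $\lambda_2$. By the ``only if'' part, the condition $\lambda_2\to0$ excludes no case in which their conclusion is true. It includes the choice $\lambda_2\asymp n^{-1}$ of \citet{wong}. The proof is unchanged if a cap $w_i\le M_wn^{1/3}$ is added to $\cW$, as in their later results.

\begin{remark}\label{rem:quad}
The criterion that \citet{son} dualize is, up to an affine transformation, $\|\xi(w)\|^2+\sigma^2n^{-1}\|w\|_n^2$ with a fixed $\sigma^2>0$, which they also denote by $\lambda_2$. Its minimizer over $\cW$ satisfies \eqref{eq:main} as well; see the end of Section~S1.
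\end{remark}

We next turn to the consequences for the estimators of Section~\ref{sec:itr}. For the rest of this section, suppose that the hypotheses of Theorem~\ref{thm:main} hold with $\lambda_2\to0$ in both arms. We use the following conditions.

\begin{description}
\item[(B1)] $\E[XX^\top]$ is positive definite, $\beta$ exists, and $|Z|\le M$ almost surely.
\item[(B2)] $L$ is continuous and has continuous mixed derivatives $\partial^2L(x,x')/\partial x^{(a)}\partial x'^{(a)}$, and $\tau\in\cG$. For $a\in[p]$ and $x\in\cX$, we have $\partial L(\cdot,x)/\partial x^{(a)}=\Sigma q_{a,x}$, where $\E\|q_{a,X}\|_{\cG}<\infty$. Also, $\epsilon_n\to0$ and $\liminf n^{1/2}\epsilon_n>0$.
\item[(B3)] $W=\E[\nabla\tau(X)\nabla\tau(X)^\top]$ has rank $u$ and distinct nonzero eigenvalues. Its leading $u$ unit eigenvectors form $B_0$, and $\tau(X)$ is a function of $B_0^\top X$. Signs are chosen so that $\hat B^\top B_0$ has a nonnegative diagonal.
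\item[(B4)] On every closed ball in $\R^u$, the kernel $K_u$ is continuous, $\cH_u$ is dense in the continuous functions, and
\begin{equation}\label{eq:mod}
\sup_{|v-v'|\le t}\|K_u(\cdot,v)-K_u(\cdot,v')\|_{\cH_u}^2=O\{1/\log(1/t)\}\qquad\text{as }t\to0 .
\end{equation}
\end{description}

\begin{corollary}\label{cor:Z}
Under $\mathrm{(B1)}$, $\|\tilde Z-Z\|_n=o_p(1)$.
\end{corollary}

\begin{corollary}\label{cor:B}
Under $\mathrm{(B1)}$--$\mathrm{(B3)}$, $\hat B\to_pB_0$.
\end{corollary}

\begin{proposition}\label{prop:univ}
Under $\mathrm{(B1)}$--$\mathrm{(B4)}$, if $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\mathcal R(f_n)\to_p\mathcal R^*$.
\end{proposition}

Conditions (B1)--(B3) collect hypotheses used by \citet{son}. We have spelled out the meaning of a continuously differentiable kernel, and we have specified a range for $\epsilon_n$, which they leave open. Condition \eqref{eq:mod} is not among their hypotheses, so Proposition~\ref{prop:univ} does not cover every universal kernel. It covers every H\"older continuous one, including the Gaussian kernel that they use. We need \eqref{eq:mod} because $\hat B$ and $f_n$ are fitted to the same data, whereas their empirical process argument holds $\hat B$ fixed. In other respects the proposition asks for less. It requires no bound on the weights or the intercept, and it replaces $n^{1/3}\lambda_n\to\infty$ by $n\lambda_n\to\infty$.

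\section{Conclusion}

The KCB weights are consistent because the imbalance $F$ attains its minimum uniformly close to the true weights. This fact removes the need for a dual problem, and the constraint $w_i\ge1$ has to be checked only for one explicit vector. The argument gives no rate of convergence. Obtaining one would call for quantitative assumptions on how well $\cH$ approximates the inverse propensity score.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:main}: convergence}

We show that $\lambda_2\to0$ implies \eqref{eq:main}. The first two steps do not involve $\lambda_2$.

\subsection{Step 1: The calibrated weights are feasible and nearly balanced}

Given $X_1,\dots,X_n$, the variables $w_i^*-1$ are independent and centered, with variances at most $1/\delta$. Hence, for elements $U_i$ of a Hilbert space that depend only on $X_1,\dots,X_n$,
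\begin{equation}\label{eq:var}
\E\Big\|\frac1n\sum_{i\in[n]}(w_i^*-1)U_i\Big\|^2\le\frac1{\delta n}\,\E\Big[\frac1n\sum_{i\in[n]}\|U_i\|^2\Big].
\end{equation}
Taking $U_i=K_i$ gives $\|\xi(w^*)\|=O_p(n^{-1/2})$. Taking $U_i=K_i\otimes K_i$, whose Hilbert--Schmidt norm is at most $\kappa$, gives $\|\hat D-\hat C\|_{\rm op}=O_p(n^{-1/2})$.

Now take $U_i=(I-\Pi)K_i$, and fix an orthonormal basis $(e_k)$ of $\cH$. The operator $(I-\Pi)\hat C$ is bounded above both by $\eta I$ and by $\hat C$, so
\[
\E\Big[\frac1n\sum_{i\in[n]}\|(I-\Pi)K_i\|^2\Big]=\sum_k\E\ip{e_k}{(I-\Pi)\hat Ce_k}\le\sum_k\min\{\eta,\E[e_k^2(X)]\}.
\]
The last sum tends to zero by dominated convergence, because $\sum_ke_k^2(x)=K(x,x)\le\kappa$. Thus \eqref{eq:var} gives $\|(I-\Pi)\xi(w^*)\|=o_p(n^{-1/2})$.

With probability tending to one, $\|\hat D-\hat C\|_{\rm op}\le\eta/2$, and so $\ip{m}{\hat Dm}\ge\eta\|m\|^2/2$ for all $m\in\Pi\cH$. The system in \eqref{eq:calib} then has a unique solution, and $\|\gamma\|\le2\|\xi(w^*)\|/\eta=o_p(1)$. Since $|\gamma(x)|\le\kappa^{1/2}\|\gamma\|$, we obtain
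\begin{equation}\label{eq:close}
\max_{i}|\tilde w_i-w_i^*|=o_p(1).
\end{equation}
As $w_i^*\ge1/(1-\delta)>1$ on $S_1$, it follows that $\tilde w\in\cW$ with probability tending to one. Finally, $\Pi\xi(\tilde w)=0$ and $(I-\Pi)\hat C\gamma=0$ give
\begin{equation}\label{eq:small}
\|\xi(\tilde w)\|=\big\|(I-\Pi)\xi(w^*)-(I-\Pi)(\hat D-\hat C)\gamma\big\|=o_p(n^{-1/2}).
\end{equation}

\subsection{Step 2: The calibrated weights minimize the imbalance}

Let $\mu$ be the largest eigenvalue of $\hat C$. By density, some $m_0\in\cH$ satisfies $m_0\ge1$ on $\cX$, so $\mu\ge\mu_0:=\|m_0\|^{-2}>0$. A leading eigenfunction with $\|m\|_n=1$ has $\|m\|^2=1/\mu$. Therefore $F(w)\ge-\lambda_1/\mu$ for every $w$.

By Step~1 and $\lambda_1\asymp n^{-1}$, the event
\[
\Omega_n=\big\{\tilde w\in\cW,\quad\Pi\xi(\tilde w)=0,\quad\|\xi(\tilde w)\|^2\le\lambda_1/2,\quad\eta\le\mu/2\big\}
\]
has probability tending to one. On $\Omega_n$, comparing eigenvalues shows that $(I-\Pi)/2\preceq I-\hat C/\mu$. Hence, whenever $\|m\|_n=1$,
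\[
\ip{\xi(\tilde w)}{m}^2\le\frac{\lambda_1}2\|(I-\Pi)m\|^2\le\lambda_1\|m\|^2-\frac{\lambda_1}{\mu}.
\]
Thus, on $\Omega_n$,
\begin{equation}\label{eq:min}
F(\tilde w)=-\lambda_1/\mu=\min_wF(w).
\end{equation}

\subsection{Step 3: Convergence in mean square}

On $\Omega_n$ we have $F(\hat w)+\lambda_2\|\hat w\|_n^2\le F(\tilde w)+\lambda_2\|\tilde w\|_n^2$. By \eqref{eq:min}, this implies both $\|\hat w\|_n\le\|\tilde w\|_n$ and $F(\hat w)\le\lambda_2\|\tilde w\|_n^2$. By homogeneity, the second inequality gives
\[
\ip{\xi(\hat w)}{m}^2\le\lambda_1\|m\|^2+\lambda_2\|\tilde w\|_n^2\|m\|_n^2\qquad\text{for all }m\in\cH.
\]
Using \eqref{eq:close}, $\|w^*\|_n\le1/\delta$ and $\lambda_1,\lambda_2\to0$, we conclude that
\begin{equation}\label{eq:key}
\|\hat w\|_n^2\le\|w^*\|_n^2+o_p(1),\qquad\ip{\xi(\hat w)}{m}=o_p(1)\quad\text{for each fixed }m\in\cH.
\end{equation}

Let $d=\hat w-w^*$ and $r=1/\pi(+1,\cdot)$. Given $\varepsilon>0$, choose $m\in\cH$ with $\sup_x|r(x)-m(x)|\le\varepsilon$. Then $\ip{d}{m}_n=\ip{\xi(\hat w)-\xi(w^*)}{m}=o_p(1)$. Since $d$ vanishes outside $S_1$, we have $\ip{d}{w^*}_n=\ip{d}{r}_n$, and so
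\[
\|d\|_n^2=\|\hat w\|_n^2-\|w^*\|_n^2-2\ip{d}{m}_n-2\ip{d}{r-m}_n\le o_p(1)+2\varepsilon\|d\|_n .
\]
As $2\varepsilon\|d\|_n\le\|d\|_n^2/2+2\varepsilon^2$, this gives $\|d\|_n^2\le4\varepsilon^2+o_p(1)$. Since $\varepsilon$ is arbitrary, \eqref{eq:main} follows. \qed

\medskip
For Remark~\ref{rem:quad}, let $\hat w$ minimize the quadratic criterion instead. Comparing it with $\tilde w$ and using \eqref{eq:close} and \eqref{eq:small} gives $n\|\xi(\hat w)\|^2+\sigma^2\|\hat w\|_n^2\le\sigma^2\|w^*\|_n^2+o_p(1)$. This implies \eqref{eq:key}, and the last paragraph of Step~3 applies.

\section{Proof of Theorem~\ref{thm:main}: necessity of $\lambda_2\to0$}

Suppose that $\lambda_2\ge c>0$ along a subsequence, and work along it. By the law of large numbers, $\|w^*\|_n^2\to_p\rho:=\E[1/\pi(+1,X)]$. Fix $t\in(0,\delta)$ so small that $\rho':=(1-t)^2\rho+2t^2/c<\rho$. By \eqref{eq:close}, $w'=(1-t)\tilde w$ lies in $\cW$ with probability tending to one. On $\Omega_n$, for $\|m\|_n=1$,
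\[
\ip{\xi(w')}{m}^2=\big\{(1-t)\ip{\xi(\tilde w)}{m}-t\ip{1}{m}_n\big\}^2\le\lambda_1\|m\|^2+2t^2,
\]
so $F(w')\le2t^2$. Since $F(\hat w)\ge-\lambda_1/\mu_0$, comparing $\hat w$ with $w'$ gives
\[
\|\hat w\|_n^2\le\|w'\|_n^2+(2t^2+\lambda_1/\mu_0)/c=\rho'+o_p(1).
\]
Therefore $\|\hat w-w^*\|_n\ge\sqrt\rho-\sqrt{\rho'}-o_p(1)$, and \eqref{eq:main} fails. \qed

\section{Proofs of the corollaries}

\subsection{Proof of Corollary~\ref{cor:Z}}

Theorem~\ref{thm:main}, applied to each arm, gives $\|\hat\omega-\omega\|_n=o_p(1)$. The variables $X_i$ and $\omega_i$ are bounded, and by (B1) so is $Y_i$. Hence $n^{-1}\sum_iX_i(\hat\omega_i-\omega_i)Y_i=o_p(1)$, and the law of large numbers gives $\hat\beta\to_p\beta$. The claim follows from
\[
A_i(\tilde Z_i-Z_i)=(\hat\omega_i-\omega_i)(Y_i-X_i^\top\hat\beta)+\omega_iX_i^\top(\beta-\hat\beta).
\]
\qed

\subsection{Proof of Corollary~\ref{cor:B}}

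Let $\Delta=\hat\tau-\tau$ and $\zeta=n^{-1}\sum_i\{Z_i-\tau(X_i)\}L(\cdot,X_i)$. Both $\zeta$ and $\hat\Sigma-\Sigma$ are averages of independent, centered, bounded elements of a Hilbert space, so their norms are $O_p(n^{-1/2})$. Put $N^2=\ip{\Delta}{(\hat\Sigma+\epsilon_nI)\Delta}_{\cG}=\|\Delta\|_n^2+\epsilon_n\|\Delta\|_{\cG}^2$. By the definition of $\hat\tau$,
\[
N^2=\ip{\tilde Z-Z}{\Delta}_n+\ip{\zeta-\epsilon_n\tau}{\Delta}_{\cG}
\le N\big(\|\tilde Z-Z\|_n+\epsilon_n^{-1/2}\|\zeta\|_{\cG}+\epsilon_n^{1/2}\|\tau\|_{\cG}\big).
\]
Thus $N=o_p(1)$, and $\ip{\Delta}{\Sigma\Delta}_{\cG}\le N^2(1+\|\hat\Sigma-\Sigma\|_{\rm op}/\epsilon_n)=o_p(1)$.

For a kernel with the mixed derivatives in (B2), the map $x\mapsto L(\cdot,x)$ has continuous partial derivatives in $\cG$ \citep[Lemma~4.34]{sc}. Hence $c_a=\sup_{x\in\cX}\|\Sigma q_{a,x}\|_{\cG}$ is finite, and the Cauchy--Schwarz inequality gives
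\[
\{\partial_a\Delta(x)\}^2=\ip{\Delta}{\Sigma q_{a,x}}_{\cG}^2
\le\ip{\Delta}{\Sigma\Delta}_{\cG}\ip{q_{a,x}}{\Sigma q_{a,x}}_{\cG}
\le c_a\ip{\Delta}{\Sigma\Delta}_{\cG}\|q_{a,x}\|_{\cG}.
\]
Averaging over $x=X_1,\dots,X_n$ gives $\|\partial_a\Delta\|_n=o_p(1)$ for each $a$. Since $\nabla\tau$ is bounded on $\cX$, the law of large numbers yields $\tilde W_n\to_pW$. A unit eigenvector for a simple eigenvalue of a symmetric matrix is, up to sign, continuous in the matrix. By (B3), $\hat B\to_pB_0$. \qed

\section{Proof of Proposition~\ref{prop:univ}}

Let $\clip(t)=\max\{-1,\min(t,1)\}$ and $\bar f_n=\clip\circ f_n$. Clipping is a standard device for the hinge loss \citep{sc}. Here it lets us use Corollary~\ref{cor:Z} without a rate. Write $P$ and $P_n$ for the population and sample means over $(X,Z)$, with fitted functions held fixed. Let $\mathcal B$ be the set of $p\times u$ matrices with orthonormal columns. Let $\mathcal V$ be a closed ball containing $B^\top x$ for all $B\in\mathcal B$ and $x\in\cX$, and let $\kappa_u=\max_{v\in\mathcal V}K_u(v,v)$.

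\subsection{A uniform law of large numbers}

We use three standard inequalities \citep[Lemmas~26.2, 26.9 and~26.4]{ssbd}. In them, $O_i=(X_i,Z_i)$ and the $s_i$ are independent random signs.
\begin{itemize}
\item Symmetrization: $\E\sup_g(P_n-P)g\le2\,\E\sup_gn^{-1}\sum_is_ig(O_i)$ for a bounded class of functions $g$.
\item Contraction: $\E\sup_{t\in T}\sum_is_i\varphi_i(t_i)\le M\,\E\sup_{t\in T}\sum_is_it_i$ for bounded $T\subset\R^n$ and $M$-Lipschitz functions $\varphi_i$.
\item McDiarmid's inequality: if changing one $O_i$ changes a statistic $\Gamma$ by at most $c$, then $\Pr(|\Gamma-\E\Gamma|>t)\le2\exp\{-2t^2/(nc^2)\}$.
\end{itemize}
Put $r_n=\{(M+1)/\lambda_n\}^{1/2}$ and
\[
\Gamma(B)=\sup_{\|h\|_{\cH_u}\le r_n,\ b\in\R}(P_n-P)\big[Z\clip\{h(B^\top X)+b\}\big]\ \ge0 .
\]
Restricting to $|b|\le1+r_n\kappa_u^{1/2}$ does not change the class of clipped functions. Also, $\E\|n^{-1}\sum_is_iK_u(\cdot,B^\top X_i)\|_{\cH_u}\le(\kappa_u/n)^{1/2}$. For each fixed $B\in\mathcal B$, the three inequalities therefore give
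\[
\E\Gamma(B)\le\frac{2M(1+2r_n\kappa_u^{1/2})}{n^{1/2}}\to0,\qquad
\Pr\{\Gamma(B)>\E\Gamma(B)+t\}\le2e^{-nt^2/(2M^2)}.
\]
Let $\ell_n=(n/\lambda_n)^{1/2}$, which is $o(n)$. The set $\mathcal B$ has an $e^{-\ell_n}$-net with $e^{O(\ell_n)}$ points. By the union bound, the maximum of $\Gamma$ over the net is $o_p(1)$. By \eqref{eq:mod}, moving $B$ to the nearest point of the net changes $h(B^\top x)$ by $O(r_n\ell_n^{-1/2})=O\{(n\lambda_n)^{-1/4}\}$, uniformly in $x$ and in $\|h\|_{\cH_u}\le r_n$. Hence $\sup_{B\in\mathcal B}\Gamma(B)=o_p(1)$.

By Corollary~\ref{cor:Z}, $\lambda_n\|h_n\|_{\cH_u}^2\le Q(0,0)\le M+o_p(1)$. So $\|h_n\|_{\cH_u}\le r_n$ with probability tending to one. Using Corollary~\ref{cor:Z} again, together with $|\bar f_n|\le1$, we obtain
\begin{equation}\label{eq:ulln}
P[\tau\bar f_n]=P[Z\bar f_n]\ge\ip{Z}{\bar f_n}_n-o_p(1)=\ip{\tilde Z}{\bar f_n}_n-o_p(1).
\end{equation}

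\subsection{Excess risk bound}

Fix $\varepsilon>0$. By (B3), $\sign\tau(X)$ is a function of $B_0^\top X$. Approximate this function in $L^1$ by a continuous function from $\mathcal V$ to $(-1,1)$, and approximate the latter uniformly by an element of $\cH_u$. As $|\tau|\le M$ almost surely, this gives $h_0\in\cH_u$ with $|h_0|\le1$ on $\mathcal V$ and $P[Zh_0(B_0^\top X)]\ge P|\tau|-\varepsilon$.

For real $z$ and $t$ we have $[|z|-zt]_+\ge|z|-z\clip(t)$, with equality when $|t|\le1$. Thus $Q(h_n,b_n)\le Q(h_0,0)$ implies
\[
\ip{\tilde Z}{\bar f_n}_n\ge\frac1n\sum_{i\in[n]}\tilde Z_ih_0(\hat B^\top X_i)-\lambda_n\|h_0\|_{\cH_u}^2=P[Zh_0(B_0^\top X)]+o_p(1).
\]
The last equality uses the two corollaries, the uniform continuity of $h_0$ on $\mathcal V$, and the law of large numbers. Combining this with \eqref{eq:ulln} gives $P[\tau\bar f_n]\ge P|\tau|-\varepsilon-o_p(1)$. Finally, conditioning on $X$ in the definition of $\mathcal R$ gives
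\[
0\le\mathcal R(f_n)-\mathcal R^*=P\big[|\tau|\,\ind\{\sign f_n\ne\sign\tau\}\big]\le P\big[|\tau|-\tau\bar f_n\big]\le\varepsilon+o_p(1).
\]
Since $\varepsilon$ is arbitrary, the proof is complete. \qed

\end{document}
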